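\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Xt}{\widetilde{X}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\title{Perfect knockoffs and an exact finite de Finetti theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=(X_1,\ldots,X_p)$ be a centered random vector. Call a knockoff $\Xt$ perfect if it attains the absolute lower bound of the reconstructability index, that is, if $E(X_i\mid X_{-i},\Xt)=0$ for all $i$. Dreassi, Leisen, Pratelli and Rigo observed that a perfect knockoff exists whenever the $X_i$ are independent and centered conditionally on some $Z$. We ask whether the converse holds. It does for 2-valued and 3-valued covariates. It fails for 4-valued ones, and the obstruction is a Bell inequality. Our main result is that finitely many copies restore the converse, with no error term. For laws with $1\le|X_i|\le r$, the least number of jointly perfect knockoffs which forces the existence of $Z$ is
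$$\frac{\log p}{\log\frac{r+3}{r-1}}+O(r\log 2r).$$
We also show that $k-1$ jointly perfect knockoffs yield a conditional independence knockoff whose correlations with $X$ are exponentially small in $k$, uniformly in $p$. Without the bounds on $|X_i|$, no finite number of copies is enough and the best correlation that can be guaranteed is exactly $1/k$.
\end{abstract}

\maketitle

\section{Introduction}

The knockoff filter \cite{BC,CFJL} selects covariates, with a bound on the false discovery rate, by comparing each of them with a synthetic control. Let $X=(X_1,\ldots,X_p)$, $p\ge2$, be the vector of covariates. A \emph{knockoff} is a vector $\Xt$ such that the law of $(X,\Xt)$ is unchanged when any $X_i$ is interchanged with $\Xt_i$. Knockoffs are always meant to be generated without using the response, which plays no further role. We write $\cL(X)$ for the law of $X$ and $X_{-i}=(X_j:j\ne i)$, and we assume
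$$E(X_i)=0\quad\text{and}\quad 0<E(X_i^2)<\infty\quad\text{for all }i.$$

The filter loses power when $X_i$ can be predicted from $X_{-i}$ and $\Xt$. For this reason, Spector and Janson \cite{SJ} proposed to minimize the \emph{reconstructability index}
$$\sum_{i=1}^p\bigl[E\{\var(X_i\mid X_{-i},\Xt)\}\bigr]^{-1}.$$
This index is at least $\sum_i\var(X_i)^{-1}$, with equality if and only if $E(X_i\mid X_{-i},\Xt)=0$ for every $i$. In that case we call $\Xt$ \emph{perfect}. This paper is about the laws which admit perfect knockoffs.

\subsection{Perfect knockoffs from conditional independence}
Suppose the covariates are conditionally independent given a random element $Z$ with law $\gamma$, so that
\begin{equation}\label{mix}
\cL(X)=\int P_1(\cdot\mid\theta)\times\cdots\times P_p(\cdot\mid\theta)\,\gamma(d\theta).
\end{equation}
A second, conditionally independent draw from $\cL(X\mid Z)$ is then a knockoff \cite{BDLPR,GGZ}. Following \cite{DLPR}, it is called a \emph{conditional independence knockoff} (CIK). It satisfies
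\begin{equation}\label{cov}
\cov(X_i,\Xt_i)=E\bigl\{E(X_i\mid Z)^2\bigr\}.
\end{equation}
Two facts from \cite{DLPR} are our starting point. By Example 1 of that paper, a CIK is perfect if $E(X_i\mid Z)=0$ for all $i$. By its Theorem 7, the CIKs are the knockoffs which extend to an infinite family of copies.

Let $\cC$ be the class of laws having a representation \eqref{mix} in which every $P_i(\cdot\mid\theta)$ has mean zero. In view of \eqref{cov}, $X$ has a perfect CIK if and only if $\cL(X)\in\cC$.

Next, say that a finite family of integrable random variables is \emph{fair} if each of them has conditional mean zero given the others. (On a lattice, such families are known as martingale-difference random fields; see e.g.\ \cite{PoR}.) By symmetry, $\Xt$ is perfect if and only if $(X,\Xt)$ is fair. A \emph{$k$-extension} of $X$ is an array
$$V=(V_1,\ldots,V_p),\qquad V_i=(V_{i1},\ldots,V_{ik}),$$
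such that $(V_{11},\ldots,V_{p1})\sim X$ and $\cL(V)$ is invariant under permuting the entries of any single $V_i$. Thus $V$ consists of $X$ and $k-1$ simultaneous knockoffs in the sense of \cite{GZ}. We call them \emph{jointly perfect} if $V$ is fair. Define
$$\cF_k=\{\cL(X):X\text{ has a fair }k\text{-extension}\}.$$
Then $\cF_1$ is the class of fair laws, $\cF_2$ is the class of laws with a perfect knockoff, and
\begin{equation}\label{chain}
\cF_1\supset\cF_2\supset\cF_3\supset\cdots\supset\cC.
\end{equation}
Our question is whether conditional independence is the only source of perfect knockoffs. In other words, where does the chain \eqref{chain} reach $\cC$?

\subsection{Content of this paper}
We prove three results.

The first (Theorems \ref{bell} and \ref{class}) concerns a single knockoff. Regard the sign of $X_i$ as a choice between two measurements and $|X_i|$ as the outcome. After size biasing, $\cF_1$ becomes the class of no-signalling systems and $\cC$ the class of systems with local hidden variables. If at most one covariate takes two or more values on each side of its mean, all the classes in \eqref{chain} agree. On any other product of sets of values, $\cF_1\ne\cF_2\ne\cC$.

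The second and main result (Theorem \ref{main} and Corollary \ref{thr}) is that the chain terminates anyway, provided $1\le|X_i|\le r$. If $k^*(p,r)$ is the first index at which it reaches $\cC$, then
$$1<k^*(p,r)-\frac{\log p}{\log\frac{r+3}{r-1}}<4+6r\log(2r).$$
So a law with logarithmically many jointly perfect knockoffs has infinitely many. Up to scaling, the hypothesis covers all finitely valued covariates which avoid their means. Continuous laws are allowed too, and the number of values does not enter the bound.

The third result (Theorems \ref{expo} and \ref{urn}) measures how far the best CIK can be from perfect when $\cL(X)\in\cF_k$. In general, the worst-case mean correlation is exactly $1/k$. If $1\le|X_i|\le r$, it decays exponentially in $k$, whatever the dimension.

Finite forms of de Finetti's theorem usually give approximate representations. See \cite{DF} for exchangeable sequences, \cite{CT} for no-signalling systems and \cite{ZKSP} for general convex bodies. One exact statement is classical: a no-signalling system with two measurements per site has local hidden variables if each site can be duplicated \cite{TDS,MAG}; see also \cite[Lemma 4]{CT}, where the idea is traced to Werner. It does not apply here, because size biasing does not commute with deleting a copy.

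The closest work is that of Aubrun, M\"uller-Hermes and Pl\'avala \cite{AMP} on finite-dimensional cones. For finitely valued covariates, their Theorem 1 and Remark 1 give $\bigcap_k\cF_k=\cC$. Their Theorem 2 says that $k$-extendability of one factor characterizes mixtures of products, whatever the other factor, if and only if its state space is affinely a product of at most $k$ simplices. The centered laws on two positive and two negative points form a quadrilateral which is not a parallelogram. Hence that criterion fails for every $k$, and the covariates cannot be separated from the rest one at a time. We obtain termination by treating all of them together. Maps which separate any $p$ factors jointly, but not individually, were shown to exist in \cite[Appendix A]{AM}. Theorem \ref{main} shows that deleting copies is such a map and locates the threshold. We know of no earlier result of this kind, nor of an earlier link between knockoffs and Bell inequalities.

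We end the introduction with an example, adapted from the box of Popescu and Rohrlich \cite{PR}.

\begin{ex}\label{pr}\textbf{(A fair law with no perfect knockoff).}
Let $p=2$ and let each covariate take two positive and two negative values. For each sign, label one value by $1$ and the other by $-1$. Let $\Gamma$ consist of the eight pairs $(x_1,x_2)$ whose labels differ when $x_1,x_2>0$ and agree otherwise. Take $P(X=x)$ proportional to $1/|x_1x_2|$ on $\Gamma$. Given one coordinate, the other has one possible value of each sign, with probabilities inversely proportional to their moduli. Hence $X$ is fair.

Say that a rectangle $\{x,y\}\times\{x',y'\}$ \emph{straddles} if $y<0<x$ and $y'<0<x'$. No such rectangle lies in $\Gamma$. Indeed, three of its corners would force the labels of $x,y',y,x'$ to agree, while the fourth requires those of $x$ and $x'$ to differ. Now, any knockoff satisfies $\{X_1,\Xt_1\}\times\{X_2,\Xt_2\}\subset\Gamma$ a.s. On the other hand, by successive conditioning, a fair family of nonzero variables exhibits every pattern of signs with positive probability. Therefore $\cL(X)\in\cF_1\setminus\cF_2$.
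\end{ex}

\section{Theoretical results}

A finite signed measure $q$ on $\R$ is \emph{centered} if $\int x\,q(dx)=0$. We write $|q|$ for its variation and $q^k$ for its $k$-fold product. The symbol $\prod$, applied to measures, denotes the product measure.

We repeatedly use the following remark. Suppose $\cL(X)=\int\prod_iq_{i,\theta}\,\gamma(d\theta)$, where $\gamma$ and the $q_{i,\theta}$ are finite nonnegative measures. Normalizing the $q_{i,\theta}$ gives a representation \eqref{mix} with mixing law $\prod_iq_{i,\theta}(\R)\,\gamma(d\theta)$. In particular, $\cL(X)\in\cC$ if the $q_{i,\theta}$ are centered.

\subsection{The laws which have a perfect CIK}
For $s\in\{-1,1\}^p$, define a measure on $(0,\infty)^p$ by
$$\nu_s(B)=E\Bigl\{1_B(|X_1|,\ldots,|X_p|)\,\prod_{i=1}^p(s_iX_i)^+\Bigr\}.$$

\begin{thm}\label{bell}
Suppose $P(X_i=0)=0$ for all $i$ and $E\prod_i|X_i|<\infty$.
\begin{itemize}
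\item[(a)] $\cL(X)\in\cF_1$ if and only if, for each $i$, the marginal of $\nu_s$ on the coordinates other than $i$ does not depend on $s_i$.
\item[(b)] $\cL(X)\in\cC$ if and only if there is a finite measure $\nu$ on $(0,\infty)^{2p}$, with coordinates $z_{i,t}$ for $1\le i\le p$ and $t=\pm1$, under which $(z_{1,s_1},\ldots,z_{p,s_p})$ has distribution $\nu_s$ for every $s$.
\end{itemize}
\end{thm}

\begin{proof}
Since $X_i=X_i^+-(-X_i)^+$, the condition in (a) says that $E(X_i\mid X_{-i})\prod_{j\ne i}|X_j|=0$ a.s. This proves (a).

Suppose \eqref{mix} holds with centered factors, and let $\kappa_{i,t}(B\mid\theta)=\int(tx)^+1_B(|x|)\,P_i(dx\mid\theta)$. For almost all $\theta$, the measures $\kappa_{i,1}$ and $\kappa_{i,-1}$ have the same mass $c_i(\theta)>0$. Hence one can take
$$\nu=\int\prod_{i=1}^p\frac{\kappa_{i,1}(\cdot\mid\theta)\times\kappa_{i,-1}(\cdot\mid\theta)}{c_i(\theta)}\,\gamma(d\theta).$$
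Conversely, if $\nu$ exists, checking on each orthant gives
$$\cL(X)=\int\prod_{i=1}^p\Bigl(\frac{\delta_{z_{i,1}}}{z_{i,1}}+\frac{\delta_{-z_{i,-1}}}{z_{i,-1}}\Bigr)\,\nu(dz),$$
and every factor is centered.
\end{proof}

The proof rests on the classical decomposition of a centered law into two-point laws. Up to a common normalization, (a) is the no-signalling condition for the system $(\nu_s)$, while (b) is the existence of local hidden variables. For finitely valued covariates, the linear inequalities which cut $\cC$ out of $\cF_1$ are therefore precisely the Bell inequalities with two measurements per site.

\subsection{Finitely many copies are enough}
Fix $r>1$ and let
$$I=\{x\in\R:1\le|x|\le r\},\qquad\rho=\frac{r-1}{r+3},\qquad\eta=r(r+1)(r+3)\,\rho^{k-1}.$$
We need the condition
\begin{equation}\label{K}
k\ge3\quad\text{and}\quad 2r(r-1)(k-2)(1-1/r)^{k-3}\le1,
\end{equation}
which holds for large $k$ and does not involve $p$.

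\begin{thm}\label{main}
\textup{(a)} If \eqref{K} holds and $(1+\eta)^p\le2$, every law in $\cF_k$ concentrated on $I^p$ belongs to $\cC$.

\textup{(b)} If $(1+\rho^{k-1})^p>2$, some law in $\cF_k\setminus\cC$ is concentrated on $A^p$, where $A\subset I$ has four points.
\end{thm}

The proof is in the Supplement. For (a), we first write $\cL(X)$ as a mixture of products of centered \emph{signed} measures, each of which is a nonnegative measure plus an exponentially small remainder. Fairness is then used to move the remainders to configurations of the array where they can be absorbed.

Let $k^*(p,r)$ be the least $k$ such that every law in $\cF_k$ concentrated on $I^p$ belongs to $\cC$.

\begin{cor}\label{thr}
With $L=\log p/\log(1/\rho)$, one has $L+1<k^*(p,r)<L+4+6r\log(2r)$.
\end{cor}

\begin{proof}
If $k\le L+1$, then $(1+\rho^{k-1})^p>1+p\rho^{k-1}\ge2$ and part (b) applies. Suppose $k\ge L+3+6r\log(2r)$. Since $\log(1/\rho)\ge1-\rho\ge1/r$, we get $p\eta\le8r^3(2r)^{-6}\le1/8$, so that $(1+\eta)^p<2$. Since $k-2\le2re^{(k-3)/2r}$, the product in \eqref{K} is at most $4r^3e^{-(k-3)/2r}\le1/2$. Thus part (a) applies.
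\end{proof}

Theorem \ref{main} is a statement about $\cL(X)$. The perfect CIK it provides need not have the same joint law with $X$ as the copies one started from.

\subsection{The correlations of the best CIK}
If $p$ is too large for Theorem \ref{main}(a), there is still a CIK which is nearly uncorrelated with $X$. The next result is also proved in the Supplement.

\begin{thm}\label{expo}
Assume \eqref{K}. If $\cL(X)\in\cF_k$ is concentrated on $I^p$, there is a CIK such that $0\le\corr(X_i,\Xt_i)\le2\eta$ for all $i$.
\end{thm}

We do not claim that the base $\rho$ is optimal in Theorem \ref{expo}. However, both exponential decay and termination are lost if the values of $X$ are unrestricted.

\begin{thm}\label{urn}
Fix $k\ge1$.
\begin{itemize}
\item[(a)] If $\cL(X)\in\cF_k$, there is a CIK with $\corr(X_i,\Xt_i)=1/k$ for all $i$.
\item[(b)] For each $\epsilon>0$ and all large $p$, there is a finitely supported law in $\cF_k$ all of whose CIKs satisfy $p^{-1}\sum_i\corr(X_i,\Xt_i)>1/k-\epsilon$.
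\item[(c)] $\cF_k\ne\cC$ for every $p\ge2$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) is the urn argument of \cite{DF}. If $V$ is a fair $k$-extension, invariance gives $\cL(X)=E\prod_i\bigl(k^{-1}\sum_j\delta_{V_{ij}}\bigr)$. The entries of $V$ are uncorrelated, so \eqref{cov} equals $\var(X_i)/k$.

For (b) and (c), we place a copy of Example \ref{pr} on every pair of covariates. Under a probability $P_0$, let $S_i$ $(1\le i\le p)$ and $\ell_{ij}$ $(i<j)$ be independent uniform signs. For $i<j$, put $\ell_{ji}=-\ell_{ij}$ if $S_i=S_j=1$ and $\ell_{ji}=\ell_{ij}$ otherwise. Fix $\tau\in(0,1)$ and an injection $\chi:\{-1,1\}^{p-1}\to[1,1+\tau]$, and define
$$Y_i=S_i\,\chi(\ell_{ij}:j\ne i).$$
Under $P_0$, the sign $S_i$ is independent of $Y_{-i}$. Hence $Y$ is fair under the probability $P$ with $dP/dP_0$ proportional to $\prod_i|Y_i|^{-1}$. Working under $P$, take $N_1,\ldots,N_p$ i.i.d.\ uniform on $\{1,\ldots,k\}$ and independent of $Y$. Then $V_{ij}=Y_i1_{\{N_i=j\}}$ is a fair $k$-extension of $X=(V_{11},\ldots,V_{p1})$.

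As in Example \ref{pr}, the support of $(X_i,X_j)$ contains no straddling rectangle if $i\ne j$. So, in any representation \eqref{mix} and for almost all $\theta$, at most one of the $P_i(\cdot\mid\theta)$ charges both open half-lines. If they were all centered, at most one $X_i$ could be nonzero. This is false, and (c) follows. Moreover, $|E(X_i\mid Z)|=E(|X_i|\mid Z)$ for all but at most one $i$, whence
$$\sum_iE\,|E(X_i\mid Z)|\ge\sum_iE|X_i|-2\ge p/k-2.$$
Since $\var(X_i)\le(1+\tau)^2/k$, formula \eqref{cov} and Jensen's inequality give, for $p\ge2k$,
$$\frac1p\sum_i\corr(X_i,\Xt_i)\ge\frac{(1-2k/p)^2}{k(1+\tau)^2}.$$
Taking $\tau$ small proves (b).
\end{proof}

For $k=2$, this gives a law with a perfect knockoff for which no CIK has mean correlation appreciably below $1/2$. The next lemma shows that the gap between $\cF_k$ and $\cC$ is not an artifact of discreteness.

\begin{lem}\label{closed}
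Let $\mu_n\to\mu$ weakly, with bounded second moments. If the $\mu_n$ have CIKs for which the covariances \eqref{cov} tend to $0$, then $\mu$ is a mixture of products of centered laws.
\end{lem}

\begin{proof}
View the mixing laws as probabilities $\pi_n$ on $p$-tuples $(q_1,\ldots,q_p)$ of laws on $\R$. They are tight because $(\mu_n)$ is tight, and any limit point $\pi$ represents $\mu$. Let $\phi_M$ be the identity truncated at $\pm M$. If $c$ bounds the second moments, then $\int|\int\phi_M\,dq_i|\,d\pi_n\le c/M+o(1)$. Letting $n\to\infty$ and then $M\to\infty$ shows that $q_i$ is centered $\pi$-a.s.
\end{proof}

With Theorem \ref{urn}(a), this yields $\bigcap_k\cF_k=\cC$ in general. Next, adding i.i.d.\ $\mathcal{N}(0,c)$ noise to the entries of a fair $k$-extension gives another one. By Lemma \ref{closed}, a law in $\cF_k\setminus\cC$ therefore remains in that class after Gaussian smoothing with small $c$. The smoothed laws are those of \cite[Theorem 3]{DLPR}. They have smooth densities and conditionally independent coordinates, but no perfect CIK.

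\section{Covariates with two, three or four values}\label{few}

We now determine the sets of values on which one perfect knockoff suffices. Call a subset of $\R$ \emph{wide} if it has at least two positive and at least two negative elements.

\begin{thm}\label{class}
Let $A_1,\ldots,A_p\subset\R$ be Borel sets, each containing numbers of both signs.
\begin{itemize}
\item[(a)] If at most one $A_i$ is wide, every fair law on $A_1\times\cdots\times A_p$ belongs to $\cC$.
\item[(b)] Otherwise, $A_1\times\cdots\times A_p$ carries a law in $\cF_1\setminus\cF_2$ and a law in $\cF_2\setminus\cC$.
\end{itemize}
\end{thm}

For finite sets, the comparison of $\cF_1$ with $\cC$ is an instance of the fact that the minimal and maximal tensor products of two proper cones agree if and only if one cone is simplicial \cite{ALPP}. The new point is the position of $\cF_2$.

We first fix some notation for a four-point set. Let $0<x(1)<x(-1)$, and let $y(1)\ne y(-1)$ be negative. For $\ell=\pm1$, put
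$$\alpha_\ell=\frac{\delta_{x(\ell)}}{x(\ell)},\qquad\beta_\ell=\frac{\delta_{y(\ell)}}{|y(\ell)|},\qquad\bar\alpha=\frac{\alpha_1+\alpha_{-1}}2,\qquad\Delta=\frac{\alpha_1-\alpha_{-1}}2.$$
Then $\Delta$ is centered and $\Delta(\R)>0$. Define three functions, equal to zero where not specified, by
$$n(y(\ell))=|y(\ell)|,\qquad a(x(\ell))=\ell\,x(\ell),\qquad b(y(\ell))=\ell\,|y(\ell)|.$$
Writing $[q]=(\int n\,dq,\int a\,dq,\int b\,dq)$, we have
$$[\alpha_\ell+\beta_{\ell'}]=(1,\ell,\ell'),\qquad[\bar\alpha+\beta_\ell]=(1,0,\ell),\qquad[\Delta]=(0,1,0).$$
If $q$ is centered and nonnegative, the last two entries of $[q]$ are bounded in modulus by the first.

Suppose each $X_i$ takes values in such a set, possibly depending on $i$, and write $n_i,a_i,b_i$ for the three functions of the $i$-th coordinate. Let $W$ be a polynomial which is linear in each triple $(n_i,a_i,b_i)$. Its integral against $\prod_iq_i$ is $W([q_1],\ldots,[q_p])$. Consequently, if $W\ge0$ whenever $n_i=1$ and $a_i,b_i\in\{-1,1\}$ for all $i$, then
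\begin{equation}\label{ineq}
\int W\,d\mu\ge0\qquad\text{for every }\mu\in\cC\text{ on these sets}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{class}]
(a) We may assume that, for each $i<p$, some $y_i\ne0$ is the only element of $A_i$ with its sign. For $x\in A_i$, the measure
$$K_i(x)=\delta_x-(x/y_i)\,\delta_{y_i}$$
is centered and nonnegative. By fairness, $E\{K_i(X_i)\mid X_{-i}\}=E\{\delta_{X_i}\mid X_{-i}\}$. Replacing the factors of $\cL(X)=E\prod_i\delta_{X_i}$ one at a time gives
$$\cL(X)=E\bigl\{K_1(X_1)\times\cdots\times K_{p-1}(X_{p-1})\times\cL(X_p\mid X_{-p})\bigr\}\in\cC.$$

(b) Appending independent centered coordinates does not affect membership in $\cF_k$ or $\cC$. So let $p=2$, and choose four points in each of the wide sets $A_1$ and $A_2$. Example \ref{pr} gives a law in $\cF_1\setminus\cF_2$. Next, define a measure for $(X_1,\Xt_1,X_2,\Xt_2)$ by
$$\omega=\sum_{\ell=\pm1}\Bigl\{(\alpha_\ell+\beta_{-\ell})^2\times(\bar\alpha+\beta_\ell)^2+(\bar\alpha+\beta_\ell)^2\times(\alpha_\ell+\beta_{-\ell})^2\Bigr\}+\Delta^2\times\Delta^2,$$
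where left factors refer to $A_1$ and right factors to $A_2$. The last term gives $\alpha_\ell\times\alpha_{\ell'}\times\alpha_j\times\alpha_{j'}$ a negative coefficient, namely $-1/16$, only if exactly one of $\ell=\ell'$ and $j=j'$ holds. In that case the sum gives it coefficient $1/4$. Hence $\omega\ge0$. Also, $\omega$ is invariant under both swaps and is a linear combination of products of centered measures. Once normalized, it is thus a fair $2$-extension, so that $\cL(X)\in\cF_2$.

Inequality \eqref{ineq} applies to the CHSH polynomial \cite{CHSH}
$$W=2n_1n_2-a_1a_2-a_1b_2-b_1a_2+b_1b_2,$$
regarded as a function of $(X_1,X_2)$. It integrates to zero against each of the four products in the sum defining $\omega$. Its integral against $\Delta\times\Delta$ is $-1$, and $\Delta(\R)>0$ for both covariates. Hence $\int W\,d\omega<0$ and $\cL(X)\notin\cC$.
\end{proof}

\begin{ex}\textbf{(At most three values).}
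If each $X_i$ takes at most three values, a perfect knockoff exists if and only if $E(X_i\mid X_{-i})=0$ for all $i$. The proof of (a), with $K_p$ used for the last factor, gives one explicitly. Let $\theta$ range over $\prod_i(A_i\setminus\{y_i\})$, put
$$\gamma\{\theta\}=P(X=\theta)\prod_{i=1}^p(1-\theta_i/y_i),$$
and let $P_i(\cdot\mid\theta)$ be the centered law on $\{\theta_i,y_i\}$. The corresponding CIK is perfect.
\end{ex}

\begin{ex}\textbf{(Two copies can succeed where one fails).}
Let $X_i\in\{-4,-3,3,4\}$ and $2\le p\le8$. After scaling, $r=4/3$. For $k=3$, condition \eqref{K} holds and $\eta=28/351<(\log2)/8$. By Theorems \ref{main} and \ref{class}, on this set of values
$$\cF_1\supsetneq\cF_2\supsetneq\cF_3=\cC.$$
\end{ex}

\section*{Supplement}

It remains to prove Theorems \ref{main} and \ref{expo}. We begin with two lemmas on a single covariate. The first reduces identities for fair exchangeable vectors to polynomial identities.

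\begin{lem}\label{polar}
Let $\phi:I^k\to\R$ be bounded and Borel. Suppose $\int\phi\,dq^k=0$ for every finitely supported centered signed measure $q$ on $I$. Then $E\phi(\xi)=0$ for every fair exchangeable vector $\xi$ with values in $I^k$.
\end{lem}

\begin{proof}
We may assume $\phi$ symmetric. By polarization, $\int\phi\,d(q_1\times\cdots\times q_k)=0$ for all finitely supported centered $q_1,\ldots,q_k$. Take $q_j=\delta_{\xi_j}-\xi_j\delta_1$ and expand. One term is $\phi(\xi)$. Every other term is the product of some $\xi_j$ and a bounded function of $\xi_{-j}$, and so has mean zero.
\end{proof}

For $v\in I^k$, with $k\ge3$, write $s=\sgn(v_1)$ and
$$J(v)=1_{\{sv_3<0\}},\qquad\bar R(v)=\frac{\eta}{r+1}\prod_{l=3}^k\Bigl(1+\frac{sv_l}r\Bigr).$$
Since $1\le|v_3|\le r$,
\begin{equation}\label{J}
1-sv_3\le(r+1)\,J(v).
\end{equation}

\begin{lem}\label{dec}
Assume \eqref{K}. There are centered signed measures $Q(v)$ and $D(v)$ on $I$ and a real number $R(v)$, all bounded and measurable in $v\in I^k$, such that
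\begin{itemize}
\item[(i)] $D$ depends only on $(v_1,v_2)$, and $\int|x|\,|D|(dx)\le1/r$;
\item[(ii)] $Q\ge J\,|D|$ and $|R|\le\bar R$;
\item[(iii)] $\cL(\xi_1)=E\{Q(\xi)+R(\xi)D(\xi)\}$ for every fair exchangeable $\xi$ with values in $I^k$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\lambda=1-1/r$, so that $\rho\le\lambda$. For $x\in I$ and $s=\pm1$, define
\begin{align*}
g(x)&=1-\frac{|x|}r,&f_s(x)&=\Bigl(1-\frac{(1+2\rho)|x|}r\Bigr)1_{\{sx>0\}},\\
w(x)&=1+\frac{(2\rho-1)|x|}r,&h_s(x)&=f_s(x)+\frac{\rho sx}r.
\end{align*}
Then
\begin{equation}\label{bounds}
0\le g\le\lambda,\qquad0\le w\le2,\qquad-\rho\le h_s\le\lambda,\qquad|f_s(x)|\le\rho\Bigl(1+\frac{sx}r\Bigr).
\end{equation}
The last bound is obvious if $sx<0$. If $sx>0$, it follows by convexity, since equality holds at $|x|=r$ and, because $r-1=\rho(r+3)$, at $|x|=1$. This is where the value of $\rho$ comes from.

For $x,y,z\in I$, define the centered measures
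\begin{align*}
B(x,y)&=\bigl(|y|\,\delta_x+|x|\,\delta_y\bigr)1_{\{xy<0\}},\\
C(x,y,z)&=\bigl(B(x,z)+B(y,z)\bigr)1_{\{xy>0\}},\\
D(x,y)&=\frac{|x|-|y|}{2r(r-1)}\Bigl(\frac{\delta_x}{|x|}-\frac{\delta_y}{|y|}\Bigr)1_{\{xy>0\}},
\end{align*}
and the number $t(x,y)=\frac1{2|x|}+\frac1{2|y|}-\frac1r\ge0$. Finally, with $s=\sgn(v_1)$ and empty products equal to $1$, let $D(v)=D(v_1,v_2)$ and
\begin{align*}
R(v)&=r(r-1)\prod_{l=3}^kf_s(v_l),\\
\psi(v)&=r(r-1)\,w(v_3)\sum_{j=3}^k\ \prod_{l=4}^jg(v_l)\prod_{l=j+1}^kh_s(v_l),\\
Q(v)&=\Bigl\{t(v_1,v_2)\prod_{l=3}^kg(v_l)+\frac1r\sum_{j=3}^k\ \prod_{l=3}^jg(v_l)\Bigr\}B(v_1,v_2)\\
&\qquad+\frac1r\,C(v_1,v_2,v_3)+J(v)\,\psi(v)\,D(v).
\end{align*}

Property (i) is immediate. By \eqref{bounds} and the identity $r(r-1)\rho^{k-2}=\eta/(r+1)$, we have $|R|\le\bar R$. By \eqref{bounds} and \eqref{K}, $|\psi|\le1$. If $JD\ne0$, then $v_1v_2>0>v_1v_3$, so that $C/r\ge(\delta_{v_1}+\delta_{v_2})/r\ge2|D|$. As the first two terms of $Q$ are nonnegative, $Q\ge J|D|$ in all cases. This proves (ii).

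To prove (iii), fix a finitely supported centered signed measure $q$ on $I$. Put $u=q(I)$, $U_s=q\{x:sx>0\}$ and $m=\int(sx)^+q(dx)$, noting that $m$ does not depend on $s$. Further, let
$$G=\int g\,dq=u-\frac{2m}r,\qquad F_s=\int f_s\,dq=\int h_s\,dq=U_s-\frac{(1+2\rho)m}r.$$
We claim that
\begin{equation}\label{three}
\int B\,dq^2=2m\,q,\qquad\int C\,dq^3=2mu\,q,\qquad\int\{tB+r(r-1)D\}\,dq^2=G\,q.
\end{equation}
The first identity is direct. The second follows from the first, since $B$ is symmetric and, when $xz<0$, exactly one of $xy$ and $zy$ is positive. For the third, let $x$ have sign $s$. The two summands give the point $x$ the masses
$$q\{x\}\Bigl(\frac m{|x|}+U_{-s}-\frac{2m}r\Bigr)\qquad\text{and}\qquad q\{x\}\Bigl(U_s-\frac m{|x|}\Bigr),$$
which add up to $G\,q\{x\}$.

Next, $\int_{\{sx<0\}}w\,dq=G-F_s$. Integrating $J\psi+R$ over $v_3,\ldots,v_k$ therefore gives
$$r(r-1)\Bigl\{(G-F_s)\sum_{j=3}^kG^{j-3}F_s^{k-j}+F_s^{k-2}\Bigr\}=r(r-1)\,G^{k-2}$$
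for either value of $s$. Combining this with \eqref{three} and $2m/r=u-G$,
$$\int(Q+RD)\,dq^k=\Bigl\{G^{k-1}+\frac{2m}r\sum_{j=0}^{k-2}G^ju^{k-2-j}\Bigr\}\,q=u^{k-1}q=\int\delta_{v_1}\,q^k(dv).$$
Now apply Lemma \ref{polar} to $\phi(v)=(Q(v)+R(v)D(v)-\delta_{v_1})(A)$, for each Borel set $A\subset I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $V$ be a fair $k$-extension of $X$, with entries in $I$. Write $Q_i=Q(V_i)$, and similarly $D_i$, $R_i$, $\bar R_i$ and $J_i$. Conditionally on $V_{-i}$, the vector $V_i$ is a.s.\ fair and exchangeable. Hence Lemma \ref{dec} gives $E(\delta_{V_{i1}}\mid V_{-i})=E(Q_i+R_iD_i\mid V_{-i})$. Replacing one factor at a time,
\begin{equation}\label{signed}
\cL(X)=E\prod_{i=1}^p(Q_i+R_iD_i)=\sum_{S\subset\{1,\ldots,p\}}E\Bigl\{\Lambda_S\prod_{i\in S}R_i\Bigr\},
\end{equation}
where $\Lambda_S$ is the product measure with factors $D_i$ for $i\in S$ and $Q_i$ for $i\notin S$.

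Let $\cG_S$ be the $\sigma$-field generated by $V_i$ for $i\notin S$ and by $(V_{i1},V_{i2})$ for $i\in S$. Then $\Lambda_S$ is $\cG_S$-measurable. By fairness,
$$E\Bigl(\prod_{i\in S}|R_i|\Bigm|\cG_S\Bigr)\le E\Bigl(\prod_{i\in S}\bar R_i\Bigm|\cG_S\Bigr)=\Bigl(\frac\eta{r+1}\Bigr)^{|S|}.$$
By \eqref{J} and fairness, the conditional mean of $J_i$ given all entries other than $V_{i3}$ is at least $1/(r+1)$. Using this for each $i\in S$ in turn,
$$E\Bigl(\prod_{i\in S}J_i\Bigm|\cG_S\Bigr)\ge(r+1)^{-|S|}.$$
Thus the $\cG_S$-measurable random variable
$$c_S=\frac{E(\prod_{i\in S}R_i\mid\cG_S)}{E(\prod_{i\in S}J_i\mid\cG_S)}$$
satisfies $|c_S|\le\eta^{|S|}$ and $c_\emptyset=1$, and $\prod_{i\in S}R_i$ can be replaced by $c_S\prod_{i\in S}J_i$ in \eqref{signed}.

The last step is the usual way of showing that a small perturbation of a product is a mixture of products; compare \cite{Betal}. Take i.i.d.\ uniform signs $\varepsilon_1,\ldots,\varepsilon_p$, independent of $V$, and set $T=\sum_Sc_S\prod_{i\in S}\varepsilon_i$. Averaging over the signs,
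$$E\Bigl\{T\prod_{i=1}^p(Q_i+\varepsilon_iJ_iD_i)\Bigr\}=\sum_SE\Bigl\{\Lambda_S\,c_S\prod_{i\in S}J_i\Bigr\}=\cL(X).$$
Here $T\ge2-(1+\eta)^p\ge0$, and each $Q_i+\varepsilon_iJ_iD_i$ is centered and nonnegative by Lemma \ref{dec}. Hence $\cL(X)\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The construction spreads a $p$-site version of the Popescu--Rohrlich box (see \cite{BLMPPR}) over $k$ copies. Take a four-point set $A$ and use the notation of Section \ref{few}. Let $q_\ell=\bar\alpha+\beta_\ell$ and define
$$M=\frac{q_1^k+q_{-1}^k}2,\qquad H=\frac{q_1^k-q_{-1}^k}2,\qquad\omega=M^p+2H^p-(H+\Delta^k)^p.$$
Thus $M$ and $H$ are measures on $A^k$, and $\omega$ is a measure on $(A^k)^p$.

Call a point of $A^k$ positive if all its coordinates are positive. At positive points, $H=0$ and $|\Delta^k|=M$. At the other points, $\Delta^k=0$ and $|H|\le M$. So $\omega=M^p+H^p\ge0$ at arrays with no positive block, and $\omega=M^p-(H+\Delta^k)^p\ge0$ at all other arrays. Also, $\omega$ charges the array with all entries equal to $y(1)$. It is invariant under permutations within blocks, and it is a linear combination of products of centered measures. After normalization, $\omega$ is therefore a fair $k$-extension of some $\mu\in\cF_k$.

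Consider
$$W=\prod_{i=1}^pn_i-\prod_{i=1}^pb_i+2\prod_{i=1}^p\frac{a_i+b_i}2.$$
Let $n_i=1$ and $a_i,b_i\in\{-1,1\}$. Then $W=1+\prod_ib_i$ if $a_i=b_i$ for all $i$, and $W=1-\prod_ib_i$ otherwise. Hence \eqref{ineq} applies to $W$. Put
$$d=\Delta(\R),\qquad u_\ell=q_\ell(\R),\qquad\sigma=\frac{u_1^{k-1}+u_{-1}^{k-1}}2,\qquad\tau=\frac{u_1^{k-1}-u_{-1}^{k-1}}2.$$
The first marginals of $M$, $H$ and $H+\Delta^k$ have triples $[\,\cdot\,]$ equal to $(\sigma,0,\tau)$, $(\tau,0,\sigma)$ and $(\tau,d^{k-1},\sigma)$. The contributions of $\prod_in_i-\prod_ib_i$ cancel, and $\int W\,d\mu$ is a positive multiple of
\begin{equation}\label{viol}
\tau^p+2\sigma^p-(\sigma+d^{k-1})^p.
\end{equation}
Choose $x(1)=1$, $x(-1)=r$ and $y(1)=-r$. Then $d=(r-1)/(2r)$ and $u_1=(r+3)/(2r)$, so that $d/u_1=\rho$. As $y(-1)\downarrow-r$, expression \eqref{viol} tends to
$$u_1^{(k-1)p}\bigl\{2-(1+\rho^{k-1})^p\bigr\}<0.$$
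Hence $\mu\notin\cC$ when $y(-1)$ is close enough to $-r$.
\end{proof}

Since $|\tau|\le\sigma$, expression \eqref{viol} is negative for any choice of $A$ as soon as $(1+d^{k-1}/\sigma)^p>3$. So the order $\log p$ is also correct on each fixed finite wide set not containing $0$.

\begin{proof}[Proof of Theorem \ref{expo}]
If $\eta>1$, take $\Xt=X$. Otherwise, with $s=\sgn(v_1)$, define
$$K(v)=Q(v)+R(v)D(v)+\Bigl\{\bar R(v)-\frac{\eta\,(1-sv_3)}{r+1}\Bigr\}|D(v)|.$$
By Lemma \ref{dec}(ii) and \eqref{J}, $K\ge Q-\eta J|D|\ge0$. For a fair exchangeable $\xi$, the expression in braces has conditional mean zero given $(\xi_1,\xi_2)$, so that $EK(\xi)=\cL(\xi_1)$. As in \eqref{signed}, a fair $k$-extension $V$ then satisfies $\cL(X)=E\prod_iK(V_i)$. Let $\Xt$ be the CIK given by this representation.

Denote by $z_i$ the mass of $K(V_i)$ and by $m_i$ its first moment. Then $E(z_j\mid V_{-j})=1$ for every $j$, and $|m_i|\le rz_i$. Since $Q$ and $D$ are centered, Lemma \ref{dec}(i) gives $|m_i|\le(\bar R_i+\eta)/r$. By \eqref{cov}, with $0/0=0$,
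$$0\le\cov(X_i,\Xt_i)=E\Bigl\{\frac{m_i^2}{z_i^2}\prod_{j=1}^pz_j\Bigr\}=E\Bigl(\frac{m_i^2}{z_i}\Bigr)\le r\,E|m_i|\le\frac\eta{r+1}+\eta\le2\eta.$$
The result follows because $\var(X_i)\ge1$.
\end{proof}

\end{document}
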